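# The Price of Convex Separation in Decentralized Learning Model Predictive Control of Planar Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a tight limit on what decentralized learning model predictive control can learn from a staggered demonstration. We consider $M$ planar agents which must keep a safety distance and which move less than this distance per time step. Starts and goals are evenly spread and randomly assigned. The demonstration moves the agents one at a time, along direct routes, in an order independent of the task. If the local constraints of each iteration are convex and contain the previous trajectory, then with probability exponentially close to one, every iteration takes time $\Omega(M^{3/2})$. This holds for any horizon, terminal components, and number of iterations. For lattice-following vehicles at constant density the optimal time is $\Theta(\sqrt M)$, so the learned trajectories remain $\Theta(M)$ times slower than optimal, as the demonstration was. On the same lattice tasks, time-shifted safe sets attain the optimal order if the demonstration is suitably sorted or if convexity is dropped.

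## I. Introduction

This paper examines how close decentralized Learning Model Predictive Control (LMPC) can come to the centralized minimum time when the number of agents is large. In the scheme of Zhu, Stürz, Rosolia, and Borrelli [1], a coordinator uses recorded trajectories to split the collision avoidance constraints into local ones, and the agents then repeat the task without communicating. Every iteration is safe and no slower than the last. In the experiment of [1], three vehicles start from a demonstration that is staggered in time and are kept apart by separating hyperplanes. They learn to move simultaneously and finish within about 4% of centralized LMPC. We ask whether a large fleet can learn to move in parallel in the same way.

Optimality results for LMPC concern linear systems and convex problems [2], [3], and do not cover collision avoidance. Sequential Convex Programming (SCP) [4] also handles this constraint with hyperplanes and has no approximation guarantee. Fast trajectories do exist: well-separated robots can be rearranged in time proportional to the largest distance to be traveled [5].

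The trajectories of planar agents form a braid [6]. It is known that local optimization preserves the braid, and the experiments in [7] show that its choice affects the final cost. When routes are fixed, homotopy classes correspond to passing orders [8], and the best time follows from a longest chain of precedences [9]. Such chains give no bound once the routes can be deformed, as they are in LMPC. The work in [10] bounds how many braid steps can be executed in a given time through prescribed waypoints, and [11] executes a given braid with distributed MPC. To our knowledge, no earlier result determines how much a staggered plan can be accelerated when both routes and timing are free.

We make three contributions. All concern planar agents whose displacement per step is below the safety distance.

1. We give a deterministic lower bound. If $J$ agents of the demonstration move in turn in a crossing pattern around $m$ others, then every trajectory learned through convex separation takes time $\Omega(J\sqrt m)$ (Theorem 1).
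2. We show that this pattern is typical for evenly spread random tasks with direct routes. If $K$ agents, chosen and ordered independently of the task, move in turn, the bound is $\Omega(K\sqrt M)$ with probability $1-2e^{-cK}$. For $K=M$, any method which reaches time $O(\sqrt M)$ through feasible iterates must give up hyperplane separation for $\Omega(M^{5/3})$ pairs of agents (Theorem 2).
3. For lattice-following vehicles, we show that the bound $\Omega(K\sqrt M)$ is tight and that for $K=M$ the loss against the optimum is $\Theta(M)$ (Corollary 1). With time-shifted safe sets, the loss becomes constant if the separation is nonconvex (Proposition 5) or, with high probability, if the demonstration is sorted (Theorem 3).

The proof lets the agents stir a fictitious fluid. The moving agents hand a material loop from one to the next, which forces some point of the loop to circle the other $m$ agents about $J/4$ times. Those agents cannot be packed into a region of diameter less than order $\sqrt m$, so each lap is slow.

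Material loops and forced orbits are ideas from topological fluid mixing [12], [13], where covering spaces are also used [14]. Our estimate of the winding rate is a version of the packing argument behind crossing number bounds for fields and thick knots [15]–[17]. The new step is to force a single fluid particle to wind many times around many agents, although no two agents need wind around each other even once.

## II. Preliminaries

### A. System Description

Each agent $i\in\{1,\dots,M\}$ has dynamics $x_{i,t+1}=f_i(x_{i,t},u_{i,t})$ and local state and input constraints. Two coordinates of $x_{i,t}$ form the position $p_{i,t}\in\mathbb R^2$. The agents are coupled by

$$\|p_{i,t}-p_{j,t}\|\ge d,\qquad i\ne j,\quad t\ge0. \tag{1}$$

The lower bounds use only one property of the dynamics.

**Assumption 1.** There is $v\in(0,d)$ such that every admissible transition satisfies $\|p_{i,t+1}-p_{i,t}\|\le v$.

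This prevents agents from jumping through each other between samples. It holds in the example of [1], where $d=1.5$ m and $v=1$ m. We write $\delta=\sqrt{d^2-v^2}$.

### B. Control Objective

Agent $i$ has a start state $x_{i,S}$ and a goal state $x_{i,F}$, with positions $p_{i,S}$ and $p_{i,F}$. A trajectory is *feasible* if it begins at the start states, satisfies the dynamics and all constraints, and eventually stays at the goal states. Let $T_i$ be the first time from which agent $i$ stays at its goal. The completion time is $T=\max_iT_i$, and its minimum over feasible trajectories is $T^*$.

### C. Decentralized Learning Model Predictive Control

The scheme of [1] produces feasible trajectories $x^0,x^1,\dots$, where $x^0$ is the demonstration. Their arrival and completion times are denoted by $T_i^q$ and $T^q$. After iteration $q$, the coordinator builds safe sets $\mathcal{SS}^q_{i,t}$ of recorded states, terminal costs $V_i^q$, and local constraint sets $\mathcal C^q_{i,t}\supseteq\mathcal{SS}^q_{i,t}$. Every choice of states $x_i\in\mathcal C^q_{i,t}$ must satisfy (1). At time $t$ of the next iteration, agent $i$ solves the Finite Horizon Optimal Control Problem (FHOCP)

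$$\begin{aligned}\min\ \ &\sum_{k=0}^{N-1}\mathbf 1(x_{i,k|t}\ne x_{i,F})+V_i^q(x_{i,N|t},t+N)\\ \text{s.t.}\ \ &x_{i,k|t}\in\mathcal C^q_{i,t+k}\ \ (0\le k<N),\qquad x_{i,N|t}\in\mathcal{SS}^q_{i,t+N},\end{aligned}\tag{2}$$

from its current state, subject also to its dynamics and local constraints. It then applies the first input.

The safe sets contain the latest trajectory, and the local constraints are enforced at all times, including after arrival. Hence

$$x^q_{i,t},\ x^{q+1}_{i,t}\in\mathcal C^q_{i,t}\qquad\text{for all }i,t. \tag{3}$$

For collision avoidance, [1] takes $\mathcal C^q_{i,t}$ to be an intersection of half-spaces computed by support vector machines.

## III. Problem Formulation

This section describes the learning schemes and the tasks to which our bounds apply. It then defines the pattern in the demonstration which obstructs learning.

### A. Linked Iterates

Let $x^0,x^1,\dots$ be any sequence of feasible trajectories. A pair $\{i,j\}$ is *linked* from iteration $q$ to $q+1$ if for every $t$ there is a unit vector $\nu$ with

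$$\nu^\top(p^q_{i,t}-p^q_{j,t})\ge d,\qquad \nu^\top(p^{q+1}_{i,t}-p^{q+1}_{j,t})\ge d. \tag{4}$$

Let $E^q$ be the set of pairs which fail to be linked in at least one of the first $q$ updates.

**Proposition 1.** *If the sets $\mathcal C^q_{i,t}$ of Sec. II-C are convex and satisfy (3), then $E^q=\emptyset$ for all $q$.*

*Proof.* The differences between positions in $\mathcal C^q_{i,t}$ and positions in $\mathcal C^q_{j,t}$ form a convex set $D$ which misses the open disc of radius $d$ about the origin. Let $\nu$ be the direction of the point of $\overline D$ nearest to the origin. Then $\nu^\top z\ge d$ on $D$, and (3) gives (4). ∎

*Remark 1.* Linearizing (1) about a feasible iterate, as in centralized SCP [4], gives (4) with $\nu$ along $p^q_{i,t}-p^q_{j,t}$. Our bounds therefore also cover the feasible iterates of planar SCP started from the demonstration.

### B. Random Tasks and Direct Demonstrations

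**Assumption 2.** There are $M$ start sites and $M$ goal sites in a square of side $L$. Each cell of its regular $18\times18$ subdivision contains at least $M/400$ sites of each kind. Starts and goals are assigned to the agents by two independent uniformly random bijections.

A demonstration is *direct* if each agent stays at distance less than $L/18$ from the axis-parallel bounding box of its start and goal. Straight routes and shortest grid routes are direct, even with small detours around parked agents.

Agents $a_1,\dots,a_J$ *move in turn* if there are times $t_0\le\dots\le t_J$ such that the position of $a_k$ changes only during $[t_{k-1},t_k]$.

### C. Relays and Hubs

Fix Cartesian coordinates, with any origin and unit of length. Define

$$H=(-1,1)^2,\qquad R_1=\mathbb R\times(-2,-1),$$
$$S_1=(-\infty,-2)\times(-2,-1),\qquad G_1=(2,\infty)\times(-2,-1).$$

For $k\in\mathbb Z$, let $R_k,S_k,G_k$ be the images of $R_1,S_1,G_1$ under counterclockwise rotation by $(k-1)\pi/2$. The four distinct strips form a "#" around $H$. The ends $S_k$ and $G_k$ of a strip meet none of the other three strips.

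A *relay* of length $J$ is a sequence of agents $a_1,\dots,a_J$ which move in turn in the demonstration, such that $a_k$ starts in $S_k$, stays in $R_k$, and ends in $G_k$. A *hub* is a nonempty set $\mathcal H$ of agents which stay in $H$ throughout the demonstration.

These conditions concern iteration 0 only. In later iterations all agents, including those of the hub, may go anywhere.

## IV. Properties of the Learned Trajectories

In this section, we first associate a loop with each trajectory and show that linked updates preserve its homotopy class. We then bound how fast a point of the loop can wind around the hub, and show that a relay forces a large winding. Together these facts give the lower bounds.

Fix a relay, a hub $\mathcal H$ of size $m$, and an iteration $q$. Let $\mathcal A$ be the set of relay and hub agents. All other agents are ignored. Fix an integer $\bar T\ge\max(T^0,\dots,T^q)$.

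A *motion* is a family of positions $p_{i,t}$, for $i\in\mathcal A$ and $0\le t\le\bar T$, which joins the starts to the goals, satisfies (1), and has steps of length at most $v$. It need not satisfy the dynamics. We extend it to real times by linear interpolation and write $p_i(t)$. If $z$ and $z'$ are consecutive sampled relative positions of two agents, then for $s\in[0,1]$,

$$\|(1-s)z+sz'\|^2=(1-s)\|z\|^2+s\|z'\|^2-s(1-s)\|z-z'\|^2\ge d^2-v^2.$$

Thus the interpolated agents are always at least $\delta$ apart.

For $0<\varepsilon\le\delta/2$, define the velocity field

$$X(z,t)=\sum_{i\in\mathcal A}\dot p_i(t)\max\Big\{0,\ 1-\frac{\|z-p_i(t)\|}{\varepsilon}\Big\}. \tag{5}$$

At most one term is nonzero at each point, so $\|X\|\le v$. The field is Lipschitz in $z$ and piecewise continuous in $t$. Its flow $\varphi_t$ therefore consists of homeomorphisms of the plane, and $\varphi_t(p_{i,S})=p_i(t)$. If $z$ is not the start of an agent in $\mathcal A$, the path $\varphi_t(z)$ never meets such an agent. We call this path a *tracer*.

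Choose $b\in S_1$ more than $\delta$ to the left of every position in iterations $0,\dots,q$. Choose a loop $\gamma:[0,1]\to S_1$ based at $b$ which avoids the starts and winds once around the start of $a_1$. We call $\varphi_{\bar T}\circ\gamma$ a *final loop* of the motion. It lies in

$$\mathcal D=\mathbb R^2\setminus\{p_{i,F}:i\in\mathcal A\}.$$

All homotopies of loops below keep the base point fixed.

**Proposition 2.** *Let Assumption 1 hold, and suppose no pair of agents in $\mathcal A$ belongs to $E^q$. Then the final loops of iterations $0,\dots,q$, for all $\varepsilon\in(0,\delta/2]$, are homotopic in $\mathcal D$.*

*Proof.* By (4), every convex combination of the positions of two consecutive iterates satisfies (1) on $\mathcal A$. It has the same endpoints and steps of length at most $v$, so it is a motion. Its flow fixes $b$. The flow of (5) depends continuously on the weight of the combination and on $\varepsilon$. Varying these parameters gives the homotopies. ∎

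**Proposition 3.** *Take any motion and $\varepsilon=\delta/2$. For a tracer $z(t)$, let*

$$\Theta(t)=\frac1m\sum_{h\in\mathcal H}\arg\big(z(t)-p_h(t)\big),$$

*with continuous branches of the arguments. Between sampling times,*

$$|\dot\Theta(t)|\le\frac{16v}{\delta\sqrt m}.$$

*Proof.* Let $r=\|z-p_h\|$. The angle about agent $h$ changes at rate at most $\|X(z,t)-\dot p_h\|/r$. This is at most $2v/r$. If $r<\delta/2$, then (5) gives $X-\dot p_h=-(2r/\delta)\dot p_h$, and the rate is at most $2v/\delta$. In both cases it is at most $2v/\max(r,\delta/2)$.

Let $r_j$ be the distance from $z$ to the $j$-th nearest hub agent. The disc of radius $r_j+\delta/2$ about $z$ contains $j$ disjoint open discs of radius $\delta/2$. Comparing areas gives

$$\sqrt j\,\delta/2\le r_j+\delta/2\le2\max(r_j,\delta/2).$$

The $j$-th angular rate is therefore at most $8v/(\delta\sqrt j)$. The claim follows from $\sum_{j\le m}j^{-1/2}\le2\sqrt m$. ∎

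**Proposition 4.** *Let Assumption 1 hold, and let $\Gamma$ be a loop homotopic in $\mathcal D$ to a final loop of the demonstration. Continue the angles $\arg(\Gamma(s)-p_{h,F})$, $h\in\mathcal H$, along $\Gamma$ from their values in $(-\pi,0)$ at $s=0$. Then their mean exceeds $(J-3)\pi/2$ for some $s$.*

*Proof.* *Step 1: a covering surface.* Let $Y$ be the set of pairs $(z,\theta)$ such that $z$ is not the goal of a hub agent, $\theta\in\mathbb R$, and

$$m\theta\equiv\sum_{h\in\mathcal H}\arg(z-p_{h,F})\pmod{2\pi}.$$

This is a covering of the plane minus the hub goals. Lifting a path to $Y$ amounts to continuing the mean angle along it.

For $z\in R_k$, each angle $\arg(z-p_{h,F})$ has a continuous branch with values in

$$I_k=\big((k-3)\pi/2,\ (k-1)\pi/2\big).$$

Let $\theta_k(z)$ be the mean of these branches, and define the *sheet* $\tilde R_k=\{(z,\theta_k(z)):z\in R_k\}$.

The branches for $k$ and $k+1$ agree on $R_k\cap R_{k+1}$, because $I_k\cup I_{k+1}$ has length less than $2\pi$. Hence consecutive sheets meet in a square. If $|k-l|\ge2$, then $I_k\cap I_l=\emptyset$ and the sheets are disjoint. The sheets thus unroll the "#" into an infinite chain. Put $\Sigma_k=\bigcup_{l\le k}\tilde R_l$. All loops are lifted starting from the point $\tilde b\in\tilde R_1$ above $b$.

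*Step 2: crossing words.* For $1\le k\le J$, let $\tilde g_k\in\tilde R_k$ lie above the goal of $a_k$. Let the *cut* $c_k\subset\tilde R_k$ be the ray from $\tilde g_k$ which runs to infinity above $G_k$. The cut $c_k$ meets no other sheet. Put $Y^\circ=Y\setminus\{\tilde g_1,\dots,\tilde g_J\}$.

To a path in $Y^\circ$ we assign an element of the free group on $y_1,\dots,y_J$, called its *word*, by recording $y_k^{\pm1}$ at each signed crossing of $c_k$. Formally, take a thin neighborhood of each cut, lying above $G_k$ and tapering to its tip. Map $Y^\circ$ to a bouquet of $J$ circles by wrapping the cross-sections of the $k$-th neighborhood around the $k$-th circle and sending everything else to the base point.

For paths with endpoints outside these neighborhoods, the word is then invariant under homotopies in $Y^\circ$ with fixed endpoints. If a path misses $c_k$, its reduced word does not involve $y_k$.

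*Step 3: the flow of the demonstration.* By Proposition 2 with $q=0$, we are free to choose $\varepsilon$. Take it so small that the closed $\varepsilon$-disc about $a_k$ stays in $R_k$, and those about the hub agents stay in $H$. Take $t_0=0$ and $t_J=\bar T$, and call $[t_{k-1},t_k]$ *phase $k$*.

During phase $k$ the field vanishes outside the disjoint open sets $R_k$ and $H$. The flow therefore lifts to the union of the sheets. In phase $k$, the lifted flow preserves each sheet $\tilde R_l$ with $l\equiv k\pmod4$ and fixes all other points. In particular, it preserves $\Sigma_k$. It also fixes $\tilde b$ and $\tilde g_1,\dots,\tilde g_{k-1}$, the latter because $a_1,\dots,a_{k-1}$ are parked.

Let $\tilde\gamma_k$ be the lift of $\varphi_{t_k}\circ\gamma$. It is a loop in $\Sigma_k$. It avoids $\tilde g_1,\dots,\tilde g_k$ because tracers avoid agents, and the remaining $\tilde g_l$ lie outside $\Sigma_k$. It therefore has a word $w_k$.

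*Step 4: the reduced word $w_k$ involves $y_k$.* The loop $\tilde\gamma_1$ lies in $\tilde R_1$ and still winds once around $a_1$. Hence $w_1=y_1^{\pm1}$.

Let $k\ge2$. The point carried to $\tilde g_k$ by phase $k$ lies in $\tilde R_k$ above $S_k$, and hence outside $\Sigma_{k-1}$. Phase $k$ therefore carries homotopies in $\Sigma_{k-1}\cap Y^\circ$ to homotopies in $\Sigma_k\cap Y^\circ$. To compute $w_k$, we may thus assume that $\tilde\gamma_{k-1}$ is polygonal and transverse to the edges of $\tilde R_k$.

The square $Q=\tilde R_{k-1}\cap\tilde R_k=\Sigma_{k-1}\cap\tilde R_k$ separates $\Sigma_{k-1}$ into two parts. The *far side* is the end of $\tilde R_{k-1}$ which contains $c_{k-1}$, and it contains no other cut. The *near side* contains $\tilde b$ and $c_1,\dots,c_{k-2}$. Divide the loop into finitely many pieces at the points where it enters or leaves $Q$. These points lie above the boundary of $R_k$ and are fixed during phase $k$.

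A piece outside $Q$ stays in $\Sigma_k\setminus\tilde R_k$ throughout the phase and avoids the fixed points $\tilde g_1,\dots,\tilde g_{k-1}$. It moves within $Y^\circ$, so its word does not change.

A piece inside $Q$ has trivial word before the phase. Apart from its endpoints it stays in $\tilde R_k$, so its word after the phase is a power of $y_k$. To find the exponent, attach to $a_k$ the ray which points along $R_k$ in the direction from $S_k$ to $G_k$. The moving piece never meets the tip of this ray, and its endpoints never meet the ray. Its signed number of crossings with the ray is therefore constant during the phase.

At the end of the phase the ray is $c_k$. At the beginning it starts in $S_k$ and passes through all of $Q$, separating the near edge from the far edge. So there is a sign $e$ such that the exponent is $e$ for each passage from near to far, $-e$ for each passage from far to near, and $0$ for a piece which returns to the same side.

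Thus each visit to the far side is conjugated by $y_k^e$. In other words, $w_k$ is obtained from $w_{k-1}$ by the substitution

$$y_{k-1}\mapsto y_k^{\,e}\,y_{k-1}\,y_k^{-e}.$$

In the reduced word $w_{k-1}$, which does not involve $y_k$, this replaces each maximal power $y_{k-1}^j$ by $y_k^ey_{k-1}^jy_k^{-e}$. The result is reduced. By induction there is at least one such power, so $w_k$ involves $y_k$.

*Step 5: conclusion.* The homotopy from the final loop of the demonstration to $\Gamma$ avoids all goals of $\mathcal A$, so it lifts to $Y^\circ$. The lift of $\Gamma$ therefore has word $w_J$ and must meet $c_J$. At such a point $\theta\in I_J$, and hence $\theta>(J-3)\pi/2$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $x^0,\dots,x^q$ be feasible trajectories. Suppose $x^0$ contains a relay of length $J$ and a hub of size $m$, and that no pair of these agents belongs to $E^q$. Then one of these agents has arrival time*

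$$T_i^q\ge\frac{\pi}{32}\,\frac{\delta}{v}\,(J-3)\sqrt m. \tag{6}$$

*Proof.* Use the flow of iteration $q$ with $\varepsilon=\delta/2$. On $[0,1]\times[0,\bar T]$, define

$$\Theta(s,t)=\frac1m\sum_{h\in\mathcal H}\arg\big(\varphi_t(\gamma(s))-p^q_h(t)\big).$$

Choose continuous branches which lie in $(-\pi,0)$ at $t=0$. This is possible because $\gamma$ lies in $R_1$ and the hub starts in $H$. In particular, $\Theta(s,0)<0$ for all $s$.

The point $b$ is fixed and always lies to the left of the hub agents. The angles at $s=0$ therefore stay in $(-3\pi/2,-\pi/2)$. At $t=\bar T$ the hub is again in $H$, so these angles lie in $(-\pi,0)$. By Propositions 2 and 4, there is $s$ with $\Theta(s,\bar T)>(J-3)\pi/2$.

Let $T_{\mathcal A}=\max_{i\in\mathcal A}T_i^q$. After this time, neither the tracers nor the agents of $\mathcal A$ move. Applying Proposition 3 to the tracer from $\gamma(s)$ gives

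$$\frac{(J-3)\pi}{2}<\Theta(s,\bar T)-\Theta(s,0)\le\frac{16v}{\delta\sqrt m}\,T_{\mathcal A},$$

which implies (6). ∎

*Remark 2.* Pairwise winding numbers cannot detect this obstruction. If all agents move in turn along straight lines, the relative angle of each pair varies by less than $2\pi$ in total. Applying the estimate of Proposition 3 to the agents themselves then gives a bound of order at most $\sqrt M$.

We now show that random tasks contain long relays and large hubs, and that these survive the removal of many agents or pairs.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1 and 2 hold, and let $1\le K\le M$. With probability at least $1-2e^{-cK}$ over the task, the statements below hold simultaneously for every direct demonstration in which agents $1,\dots,K$ move in turn, every sequence of feasible iterates starting from it, and every $q$.*

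1. *If $E^q=\emptyset$, then at least $cK$ agents have*
$$T_i^q\ge c\,\frac\delta v\,K\sqrt M.$$
2. *If $|E^q|\le cK^2$, then*
$$T^q\ge c\,\frac\delta v\left(\frac{K^2}{K+|E^q|}\right)^{3/2}.$$

*Proof.* For bounded $K$, the probability bound is vacuous once $c$ is small. We may therefore assume that $K$ is large.

Choose coordinates in which the square is $[-3,3]^2$, so that its cells have side $1/3$. An agent has *type 1* if its start lies in $[-\frac83,-\frac73]\times[-\frac53,-\frac43]$ and its goal lies in $[\frac73,\frac83]\times[-\frac53,-\frac43]$. Types 2, 3, and 4 are obtained by successive counterclockwise quarter turns. An agent has *type 0* if its start and goal lie in $[0,\frac13]^2$. In any direct demonstration, an agent of type $k\ge1$ goes from $S_k$ to $G_k$ within $R_k$, and an agent of type 0 stays in $H$.

Reveal the starts and goals in the order of the agent indices. For each of the first $\lceil M/800\rceil$ agents, every cell still has at least $M/800$ unused sites of each kind. Conditionally on the past, the agent therefore has any prescribed type with probability at least $\eta=800^{-2}$.

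Scan the first $\lceil K/800\rceil$ agents and greedily match the periodic pattern $1,2,3,4,0,1,2,\dots$. The number of matches stochastically dominates a binomial variable of mean at least $\eta K/800$. By the Chernoff bound, there are at least $\eta K/1600$ matches, except with probability $e^{-\eta K/6400}$. This gives $W=\lfloor\eta K/8000\rfloor$ successive *rounds*, each with one agent of each type.

In the same way, there are at least $\eta M/1600$ agents of type 0, except with probability $e^{-\eta M/6400}$. We fix a task for which both events hold. They depend on neither the demonstration nor the iterates.

For 1), let $\mathcal L$ consist of the $\lfloor W/2\rfloor$ agents which arrive last in iteration $q$. Discard every round which meets $\mathcal L$. The agents of types 1 to 4 in the remaining rounds form a relay with $J-3\ge W/2$. The agents of type 0 outside $\mathcal L$ form a hub with $m\ge\eta M/3200$. By Theorem 1, some agent outside $\mathcal L$ satisfies the claimed bound. Hence so does every agent in $\mathcal L$.

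For 2), put $B=\max\{1,\lceil16|E^q|/W\rceil\}$. For small $c$ and large $K$ we have $4B\le W$. Divide the rounds into consecutive groups of $B$, and divide the groups into consecutive *laps* of four, discarding any remainder. There are at least $W/(8B)$ laps.

In each lap, select the type-$k$ agent of a uniformly random round of its $k$-th group, for $k=1,\dots,4$. Also select the type-0 agent of a uniformly random round of its first group. Make all these choices independently.

Any given pair of agents is selected with probability at most $B^{-2}$. So for some outcome, at most $|E^q|/B^2\le W/(16B)$ selected pairs belong to $E^q$. For each such pair, discard a lap which contains one of its members. There remain $\Lambda\ge W/(16B)$ laps, and in particular $\Lambda\ge1$.

Their selected agents form a relay of length $4\Lambda$ and a hub of size $\Lambda$, with no pair in $E^q$. Theorem 1 gives $T^q\ge(\pi\delta/32v)\Lambda^{3/2}$. The claim follows from $W/B\ge W^2/(W+16|E^q|)$. ∎

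By Proposition 1, part 1) applies to the hyperplane scheme of [1] for every choice of its design parameters. Part 2) also applies to nonconvex schemes. For $K=M$ and fixed $d$ and $v$, it shows that $T^q=O(\sqrt M)$ requires $|E^q|=\Omega(M^{5/3})$.

## V. Multi-Vehicle Collision Avoidance on a Lattice

In this section, we compare the lower bound with achievable times for a fleet at constant density. The constructions change only the departure times of recorded runs, a standard device in packet routing [18].

### A. Agent Model

Let $M=n^2$. Take a square lattice of spacing $\ell\ge4d$, and write coordinates in units of $\ell$. The start sites are $(4a,4a')$ and the goal sites are $(4a+2,4a'+2)$, for integers $0\le a,a'<n$. For large $n$ they are spread over $[-1,4n-1]^2$ as Assumption 2 requires. Time is divided into *slots* of $\tau$ samples.

**Assumption 3.** The start and goal states are equilibria. There are numbers $0=\lambda_0\le\dots\le\lambda_\tau=1$ such that each agent can follow any lattice walk from its start to its goal, with one edge or one pause per slot, in the following sense. The agent stays within $d/2$ of a *nominal point*, which after $k$ samples of a slot has covered the fraction $\lambda_k$ of the current edge. It reaches its goal state by the end of the walk and stays there once it does.

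Single integrators with step bound $v$ satisfy this with $\tau=\lceil\ell/v\rceil$. So do vehicles which can drive straight from rest to rest and turn in place, for a suitable $\tau$. We keep $d,v,\ell,\tau$ fixed as $n$ grows.

Consider an agent with start $(s_1,s_2)$ and goal $(g_1,g_2)$. Its *class* is the pair of signs $\alpha=\operatorname{sign}(g_1-s_1)$ and $\beta=\operatorname{sign}(g_2-s_2)$. Its route is as follows:

1. Step to the *entry* $(s_1,s_2+\alpha)$.
2. Drive horizontally to the *corner* $(g_1+\beta,s_2+\alpha)$ and pause for one slot.
3. Drive vertically to $(g_1+\beta,g_2)$ and step to the goal.

Each route is a simple path and takes fewer than $8n$ slots. No route visits the start or goal of another agent, and no edge is used in both directions. Two agents can share a horizontal lane only if they have the same start row, and a vertical lane only if they have the same goal column. For large $n$ the routes are direct.

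Let $\xi_i(t)$, $t\in\mathbb Z$, be the state sequence of this run, extended by the start and goal states. A *schedule* $\sigma$ gives each agent a departure time $\sigma_i\ge0$, measured in slots, with $\tau\sigma_i$ an integer. Agent $i$ then follows $\xi_i(t-\tau\sigma_i)$. In the *staggered schedule* $\sigma^0$ for a given order, the $j$-th agent departs at $8n(j-1)$. We use it as the demonstration, so $T^0\le8\tau M^{3/2}$.

### B. Decoupled FHOCP Formulation

Two schedules $\sigma'\le\sigma$ are *compatible* if (1) holds whichever of its two departure times each agent uses. If the last iteration followed $\sigma$, we set

$$\mathcal C_{i,t}=\mathcal{SS}_{i,t}=\{\xi_i(t-\tau\sigma_i),\ \xi_i(t-\tau\sigma_i')\}. \tag{7}$$

Both states were recorded in that iteration, and compatibility makes (7) a valid decomposition. The terminal cost of a state is the remaining time of the corresponding copy of the run. If the two states coincide, we take the smaller value.

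Following the earlier copy is feasible in (2). It is also optimal, since (7) excludes the goal until that copy arrives, and that copy has the smaller terminal cost. We resolve ties in its favor. The closed loop then executes $\sigma'$ without communication, property (3) holds, and no arrival time increases.

### C. Results and Discussion

We first allow safe sets which cannot be separated by hyperplanes.

**Proposition 5.** *Let Assumption 3 hold. For every lattice task and every order of the staggered demonstration, one iteration of (2) with sets of the form (7) achieves $T^1\le16\tau\sqrt M$.*

*Proof.* We use only even integer departure times. Two runs *conflict* if their nominal points occupy the same vertex at an integer slot time.

Runs without conflict satisfy (1). Indeed, during a slot they either use disjoint edges or vertices, or one leaves a vertex while the other enters it along a different edge. Their nominal distance is thus at least $\ell\sqrt{\lambda_k^2+(1-\lambda_k)^2}\ge\ell/\sqrt2>2d$.

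At integer slot times, the coordinate sum of an agent on its way has the parity of the time before its pause, and the opposite parity after it. Two conflicting agents are therefore both on the same horizontal lane or both on the same vertical lane. On each shared lane, a conflict occurs for at most one difference of their departure times.

Process the agents one at a time. Let $\sigma_i'$ be the least nonnegative even time which conflicts with no old time $\sigma_j^0$, $j\ne i$, and with no new time already chosen. The old time $\sigma_i^0$ is always available, so $\sigma'\le\sigma^0$. By construction the two schedules are compatible.

Agent $i$ shares each of its two lanes with at most $n-1$ agents, each of which has at most two departure times. So at most $4(n-1)$ values are excluded, and $\sigma_i'\le8(n-1)$. Every run then ends within $16n$ slots. ∎

**Corollary 1.** *Let Assumptions 1–3 hold on the lattice, and let the demonstration be staggered in the order of the agent indices. For large $M$, with probability at least $1-2e^{-cM}$, we have $T^*=\Theta(\sqrt M)$, and every sequence of feasible iterates with $E^q=\emptyset$ and $T^q\le T^0$ satisfies*

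$$T^q=\Theta(M^{3/2}),\qquad T^q/T^*=\Theta(M),$$

*with constants independent of $q$.*

*Proof.* Theorem 2 with $K=M$ and the bound $T^0\le8\tau M^{3/2}$ give the order of $T^q$. Proposition 5 gives $T^*=O(\sqrt M)$. On the event used in Theorem 2 there is an agent of type 1. It must travel at least $2L/3$, where $L=4n\ell$, so $T^*=\Omega(\sqrt M)$. ∎

The time bound in part 1) of Theorem 2 is tight for every $K$. Moving $K$ agents in turn, and then the others as in Proposition 5, takes at most $(8K+16)\tau\sqrt M$ steps.

Next, we keep hyperplane separation and change only the order of the demonstration. For an agent of class $(\alpha,\beta)$, define the *height* of a point by $\chi(z)=\alpha z_1+\beta z_2$. The *sorted order* lists the four classes one after another, and lists each class by nondecreasing height of the corner.

**Theorem 3.** *Let Assumptions 1–3 hold on the lattice, and let the demonstration be staggered in the sorted order. With probability at least $1-2^{-28n}$, there is a sequence of at most $8\tau M^{3/2}$ iterations of (2), with sets of the form (7), which reaches*

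$$T^q\le424\,\tau\sqrt M.$$

*At every time of every iteration, the positions in the safe sets of any two agents are separated by a strip of width $d$. In particular, $E^q=\emptyset$.*

*Proof.* Call a schedule *orderly* if, whenever $i$ precedes $j$ and their routes share a vertex, the nominal arrival of $j$ at that vertex is at least two slots after the nominal departure of $i$ from it. The staggered schedule is orderly, since shared vertices are neither starts nor goals. These conditions are lower bounds on differences $\sigma_j-\sigma_i$. They are therefore preserved by a common shift and by componentwise maxima and minima.

In an orderly schedule, nominal points stay at least $\ell$ apart. Otherwise there would be a vertex $z$ such that each of two nominal points is at $z$ or inside an edge incident to $z$. Both agents would then be less than one slot away from their visits to $z$, which contradicts the gap of two slots. The actual positions are thus at least $\ell-d\ge3d$ apart.

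We now construct a short orderly schedule. A *chain* is a sequence of agents of one class, increasing in the sorted order, in which consecutive routes meet. Reflect the axes so that the class is $(+,+)$. The horizontal lane segment of a route then lies to the left of its corner, and the vertical segment lies above it. Hence two routes can meet only if their corners are comparable in the componentwise order. Since heights do not decrease along a chain, its corners are componentwise nondecreasing.

The pairs (goal column, start row) of a chain therefore lie on a monotone staircase of $2n-1$ cells in an $n\times n$ array. Counting both orientations, there are at most $2\binom{2n-2}{n-1}\le4^n$ staircases. Each corresponds to fewer than $2n^3$ pairs of a start and a goal. For $k\le M$, the random assignment contains at least $k$ of these pairs with probability at most

$$\binom{2n^3}{k}\frac{(M-k)!}{M!}\le\Big(\frac{2en^3}{k}\Big)^k\Big(\frac eM\Big)^k=\Big(\frac{2e^2n}{k}\Big)^k.$$

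For $k>M$ the probability is zero. Taking $k=30n$ and a union bound, all chains have fewer than $30n$ agents, except with probability $2^{-28n}$.

Let $\rho_i$ be the largest number of agents in a chain ending at $i$. Let $\chi_i\in[0,8n]$ be the height of the entry of $i$ minus the least such height in its class. Number the classes $\kappa=0,1,2,3$ in their order, and put

$$\sigma_i^*=106n\,\kappa_i+\chi_i+3\rho_i.$$

Each class finishes before the next begins, and all runs end within $424n$ slots.

Within a class, height increases by one along every lane edge. So agent $i$ visits a lane vertex $z$ within the interval $[\chi(z)+3\rho_i,\ \chi(z)+3\rho_i+1]$, shifted by a constant common to the class. If $i$ precedes $j$ and their routes meet, then $\rho_j\ge\rho_i+1$. Hence $\sigma^*$ is orderly.

Finally, define componentwise

$$\sigma^q=\max\{\min(\sigma^*,\sigma^0),\ \sigma^0-q/\tau\}.$$

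These schedules are orderly and nonincreasing in $q$, and $\sigma^q\le\sigma^*$ once $q\ge8\tau nM$. From one schedule to the next, each run advances by at most one sample. The two positions in (7) therefore lie in a disc of radius $v<d$ about the old position. The centers of these discs are at least $3d$ apart, so any two of them are separated by a strip of width $d$. Consecutive schedules are thus compatible and satisfy (4), and Sec. V-B realizes them in closed loop. ∎

Table I collects the results. All of its rows use the same random tasks and the same demonstrated routes.

**Table I. Best attainable completion time on random lattice tasks, with high probability**

| Order of the demonstration | Separation of safe sets | Completion time | Ratio to $T^*$ |
|---|---|---|---|
| Independent of the task | Hyperplanes | $\Theta(M^{3/2})$ | $\Theta(M)$ |
| Sorted | Hyperplanes | $\Theta(\sqrt M)$ | $\Theta(1)$ |
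| Arbitrary | Nonconvex | $\Theta(\sqrt M)$ | $\Theta(1)$ |

The last two rows use the sets (7) and the stated tie-breaking rule. We do not claim that the unmodified algorithm of [1] attains them. The first row is asymptotic, and the constant obtained in Theorem 2 is very small. It is therefore consistent with the small gap observed for three vehicles in [1]. For a particular demonstration, Theorem 1 gives an explicit bound which can be evaluated before learning begins.

## VI. Conclusion

We showed that convex separation places a topological limit on decentralized LMPC for planar agents whose steps are shorter than the safety distance. On random lattice tasks, a direct demonstration staggered independently of the task can be accelerated by only a constant factor, and it stays $\Theta(M)$ times slower than the optimum. Longer horizons, further iterations, and centralized convexification do not remove this loss. Decentralized execution is not its cause, since the optimal order can be reached without communication during the task by sorting the demonstration or by using nonconvex local sets.

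It remains open whether the exponent $5/3$ for the number of unlinked pairs is sharp, and at what fleet size the obstruction becomes significant in practice. The proof is specific to the plane and gives no bound for agents which can pass above one another.
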